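# Optimal Moment Bounds Along a Sequence: The Zeros of a $k$-Wise Independent Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tight moment bound for a partial sum $S_n$ is attained by a distribution that depends on $n$. We ask how far such bounds can be improved when one distribution must serve all $n$. We consider the events $\{S_n=0\}$ when the steps are $k$-wise independent fair signs, with $k$ fixed. At each even time the tight bound is at least a positive constant. Nevertheless, for $k\ge4$ the largest possible expected number of zeros up to time $n$ is

$$n\exp\left(-\Theta_k\left((\log n)^{1-1/r}(\log\log n)^{1/r}\right)\right),\qquad r=\lfloor\log_2k\rfloor-1 .$$

The bounds can thus be improved on average by an unbounded factor, but never by a power of $n$, and the order of the exponent changes exactly at the powers of two. For $k=4,5$ the maximum has order $n/\log n$. For every fixed $k$ we construct an infinite $k$-wise independent walk that almost surely has $n^{1-o(1)}$ zeros by time $n$. For $k\ge4$ we show that a limit law of $S_n/\sqrt n$ has no atoms.

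# 1 Introduction.

Moment inequalities are usually proved for one random vector and then applied along a sequence. Bertsimas and Popescu [3] derive tight bounds on probabilities from moments and construct finitely supported distributions that attain them. In their Section 4.2 they apply these bounds to $S_n=X_1+\cdots+X_n$ to measure how badly the central limit theorem can fail. The extremal distribution is chosen anew for every $n$. This suggests three questions:

1. *Can one sequence come close to the tight bounds at all times?*
2. *If it cannot, by how much can the bounds be improved on average over time?*
3. *How does the answer depend on the number of known moments?*

We study these questions for the mass of an atom, the characteristic feature of an extremal distribution, and for the moments of independent fair signs.

**Definition 1** *A $k$-wise independent walk is a finite or infinite sequence $S_i=X_1+\cdots+X_i$, with $S_0=0$, in which the steps are uniform on $\{-1,1\}$ and any $k$ of them are independent.*

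For $k\ge4$, the steps of such walks are exactly the random vectors in $R^n$ whose moments up to order $k$ are those of independent fair signs. Indeed, these moments force $E[(X_i^2-1)^2]=0$. Maximizing $P(S_i=0)$ is therefore an $(n,k,R^n)$-bound problem in the sense of [3]. For every even $i$ its value is at least a constant $c_k>0$ (Lemma 4 below). Adding the tight bounds over $i\le n$ thus gives a quantity of order $n$. We compare it with the value of the following problem.

## The Simultaneous $(n,k)$-Bound Problem.

Find
$$Z(n,k)=\max\ \sum_{i=1}^nP(S_i=0),$$
where the maximum is over all $k$-wise independent walks.

For $k\le3$ only a constant factor can be gained. Let $\xi,X_1,X_3,\dots$ be independent fair signs and put $X_{2i}=\xi X_{2i-1}$. This known example (see [4, Section 4.2]) is 3-wise independent and has $P(S_{2i}=0)\ge1/2$ for all $i$.

Walks with $k$-wise independent steps were studied by Benjamini, Kozma and Romik [2]. They construct a pairwise independent walk that is almost surely bounded and note that this is impossible for $k\ge4$. For every $k$, they also control the walk modulo a fixed integer along a subsequence. Narayanan [8] studies the maximal displacement. At a single time, Benjamini, Gurel-Gurevich and Peled [1] use the classical moment problem to bound $P(S_n=0)$ by $O(k^{-1/2})$ for $k\le n$; see [6] for general halfspaces. Counterexamples to the central limit theorem appear in [4], [5], [7] and [11]. For fixed $k\ge4$, we know of no earlier estimate on the growth of $Z(n,k)$ beyond the immediate ones, namely order $\sqrt n$ from below and order $n$ from above.

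Our constructions use two ideas from earlier work. The first is a passage from $d$-wise to $(2d+1)$-wise independence, based on the fact that $2d+1$ indices can put more than $d$ indices in at most one block. It underlies the $(u\mid u+v)$ construction of coding theory and is used for percolation in [1, Section 4.6]. The second is the use of duality with hypercontractivity to correct low order moments, as in O'Donnell and Zhao [10]. The additional difficulty here is that the blocks to be modified are selected by the walk itself, and that the selection is repeated over an unbounded number of scales.

Logarithms are to base 2. For $k\ge4$, integers $s\ge1$ and real $L\ge1$, put
$$r=\lfloor\log k\rfloor-1,\qquad \psi_s(L)=L^{1-1/s}(\log L)^{1/s}.$$
The function $\psi_s$ is increasing, and $\log L\le\psi_s(L)\le L$. Throughout, $k$ is fixed and $c,C$ denote positive constants that may depend on it.

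Our results are the following.

1. For $k\ge4$ we prove $Z(n,k)\le Cn\,2^{-c\psi_r(\log n)}$. The same bound holds for the expected time spent at the most visited site (Theorem 1).

2. We construct walks showing that $Z(n,k)\ge n\,2^{-C\psi_r(\log n)}$ (Theorem 2). For $k=4,5$ we determine $Z(n,k)$ up to a constant factor (Theorems 1 and 3). Table 1 lists the first cases.

3. We construct one infinite $k$-wise independent walk with $P(S_n=0)\ge n^{-o(1)}$ at all even times, and another with $n^{1-o(1)}$ zeros almost surely (Theorem 4).

4. For $k\ge4$ we give a modulus of continuity for any limit law of $S_n/\sqrt n$. In particular, no finitely supported distribution is such a limit (Theorem 5).

| $k$ | $\log\big(n/Z(n,k)\big)$ |
|---|---|
| $2,3$ | $O(1)$ |
| $4,5$ | $\log\log n+O(1)$ |
| $6,7$ | $\Theta(\log\log n)$ |
| $8,\dots,15$ | $\Theta\big((\log n)^{1/2}(\log\log n)^{1/2}\big)$ |
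| $16,\dots,31$ | $\Theta\big((\log n)^{2/3}(\log\log n)^{1/3}\big)$ |

Table 1: The gain over the sum of the tight bounds, on a logarithmic scale.

Section 2 collects the duality and comparison tools. Section 3 proves the upper bounds, and Section 4 constructs distributions that match them. Section 5 treats infinite sequences, and Section 6 states what remains open.

# 2 Duality and The Comparison of Moments.

Let $\Omega_n=\{-1,1\}^n$, let $U$ be the uniform law on it, and write $x_A=\prod_{i\in A}x_i$. Measures are nonnegative, a *law* is a probability measure, and $\mu(f)=\int f\,d\mu$. We write

- $\mu\equiv_k\mu'$ if $\mu(f)=\mu'(f)$ for all polynomials $f$ of degree at most $k$;
- $\mu\preceq_k\mu'$ if $\mu(g)\le\mu'(g)$ for all polynomials $g$ of degree at most $k$ that are nonnegative on $\Omega_n$.

A law $\mu$ is $k$-wise independent exactly when $\mu\equiv_kU$.

**Lemma 1 (Duality)**

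**(a)** *For every function $f$ on $\Omega_n$,*
$$\max\{\mu(f):\ \mu\equiv_kU\}=\min\{U(g):\ g\ge f,\ \deg g\le k\}.$$

**(b)** *$\mu\preceq_k\mu'$ if and only if $\mu+\rho\equiv_k\mu'$ for some measure $\rho$.*

**(c)** *Let $\lambda$ be a law on a finite set, and let $\ell$ be a linear functional on a space $\mathcal V$ of functions on that set. If $|\ell(f)|\le a\,\lambda(|f|)$ on $\mathcal V$, then there is a function $\phi$ with $|\phi|\le a$ and $\ell(f)=\lambda(\phi f)$ on $\mathcal V$.*

These statements are linear programming duality, Farkas' lemma and the Hahn–Banach theorem, respectively.

**Lemma 2** *If $\deg f\le d$ and $\lambda$ is $4d$-wise independent, then $U(f^2)^{1/2}\le3^d\lambda(|f|)$.*

**Proof:** Bonami's lemma [9, Chapter 9] states that $U(f^4)\le9^dU(f^2)^2$. Both moments are the same under $\lambda$. Now apply Hölder's inequality, $\lambda(f^2)\le\lambda(|f|)^{2/3}\lambda(f^4)^{1/3}$. ■

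A *slice* of $\Omega_b$ is the set of points with a given coordinate sum. For even $b$, let $\sigma_b$ be the uniform law on the slice with sum zero.

**Lemma 3** *Let $|A|=j$. The mean of $x_A$ over the slice of $\Omega_b$ with sum $y$ is a polynomial $P_{b,j}(y)$ of degree at most $j$, and*
$$|P_{b,j}(y)|\le C(j)\,b^{-j/2}\left(1+|y|/\sqrt b\right)^j .$$

**Proof:** The mean is $e_j(x)/\binom bj$, where $e_j$ is the elementary symmetric polynomial. By Newton's identities, $e_j$ is a fixed linear combination of products of power sums whose orders add up to $j$. The power sum of order $i$ equals $y$ for odd $i$ and $b$ for even $i$. Its absolute value is therefore at most $(|y|+\sqrt b)^i$. Finally, $\binom bj\ge(b/j)^j$. ■

Divide $\{1,\dots,Nb\}$ into consecutive blocks $B_1,\dots,B_N$ of length $b$, with sums $Y_1,\dots,Y_N$. A measure is *$b$-symmetric* if it is invariant under permutations within each block. Under a $b$-symmetric law, the blocks are conditionally independent and uniform on their slices given $Y=(Y_1,\dots,Y_N)$. Hence
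$$E[x_A\mid Y]=\prod_iP_{b,|A\cap B_i|}(Y_i). \tag{1}$$
If $\mu$ and $\mu'$ in Lemma 1(b) are $b$-symmetric, we can average over permutations and take $\rho$ to be $b$-symmetric too.

Let $K\ge4$ be an even integer, to be chosen later as a function of $k$. Let $\pi_h$ be the law of the first $h$ coordinates under $\sigma_{2h}$.

**Lemma 4** **(a)** *Let $\mu$ be a $b$-symmetric law on $\Omega_{Nb}$ with $\mu(Y_i^K)\le Hb^{K/2}$ for all $i$, where $H\ge1$. Then $\mu\preceq_KCHN^{K/2}\,U$.*

**(b)** *There is a constant $C_1$ such that $\sigma_b\preceq_KC_1U$ for all even $b$. Consequently there is a $b$-symmetric measure $\rho_b$ on $\Omega_b$ for which*
$$\lambda_b=(\sigma_b+\rho_b)/C_1$$
*is a $K$-wise independent law. Under $\lambda_b$ the sum is zero with probability at least $1/C_1$.*

**(c)** *$U\preceq_KC\pi_h$ for all $h\ge1$.*

**Proof:** **(a)** A product of at most $K$ numbers, each at least 1, is bounded by the $K$th power of the largest. So Eq. (1) and Lemma 3 give $|\mu(x_A)|\le CHb^{-|A|/2}$ for $|A|\le K$. There are at most $(Nb)^j$ sets of size $j$, whence
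$$\sum_{|A|\le K}\mu(x_A)^2\le CH^2N^K.$$
Let $g\ge0$ have degree at most $K$. Expanding $g$ in monomials, and using the Cauchy–Schwarz inequality and Lemma 2, we obtain
$$\mu(g)\le CHN^{K/2}\,U(g^2)^{1/2}\le CHN^{K/2}\,3^K\,U(g).$$

**(b)** Apply (a) with $N=H=1$, and then Lemma 1(b).

**(c)** Let $y$ denote the coordinate sum on $\Omega_h$, and let $a=2\cdot3^K$. For $g$ as above, Chebyshev's inequality and Lemma 2 give
$$U\left(g\,1_{|y|>a\sqrt h}\right)\le U(g^2)^{1/2}/a\le U(g)/2.$$
The density of $\pi_h$ with respect to $U$ is $2^h\binom h{(h-y)/2}/\binom{2h}h$. By Stirling's formula it is at least $c$ where $|y|\le a\sqrt h$. Thus $\pi_h(g)\ge cU(g)/2$. ■

# 3 Upper Bounds for The Simultaneous $(n,k)$-Bound Problem.

**Theorem 1** *Let $k\ge4$ and $1\le w\le\sqrt n/2$. Every $k$-wise independent walk satisfies*
$$E\left[\max_{x\in R}\#\{1\le i\le n:\ |S_i-x|\le w\}\right]\le Cn\,2^{-c\psi_r(\log(n/w^2))}. \tag{2}$$
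*Moreover, $Z(n,k)\le Cn/\log n$.*

We first treat four moments directly. We then show what is gained each time the number of moments doubles.

Call an interval $I$ of times *close to $x$* if $|S_i-x|\le\sqrt{|I|}$ for some $i\in I$. If $I$ is close to $x$, so is every interval containing $I$. For a path with $N$ blocks of length $b$, let $F_{N,b}$ be the maximum over $x\in R$ of the fraction of blocks that are close to $x$. Put
$$Q_k(N)=\sup\{\mu(F_{N,b}):\ b\ge1,\ \mu\equiv_kU\}.$$
In this section all block lengths and numbers of blocks are powers of two. Note that $Q_k(N)$ is nonincreasing in both $N$ and $k$.

## 3.1 Four Moments.

**Lemma 5** *$Q_4(2^L)\le C/L$ for all $L\ge1$.*

**Proof:** We may assume $L\ge4$. Consider a 4-wise independent walk of length $n=2^Lb$. An increment over $\ell$ steps has fourth moment at most $3\ell^2$.

For a dyadic interval $J=(u,v]$, let $\mathrm{osc}(J)=\max_{u\le s,t\le v}|S_t-S_s|$. Every subinterval of $J$ is a disjoint union of dyadic intervals, at most two of each length. The largest increment among the $2^i$ dyadic subintervals of length $2^{-i}|J|$ has $L^4$ norm at most $(3\cdot2^{-i}|J|^2)^{1/4}$. Summing over $i$ gives the standard estimate
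$$E[\mathrm{osc}(J)^4]\le C|J|^2. \tag{3}$$

Let $x$ be a level, depending on the path, that attains $F_{2^L,b}$. Choose a uniform random time independently of the path. For $0\le j\le L$, let $I_j$ be the dyadic interval of length $\ell_j=2^{-j}n$ that contains it. Let $\chi_j$ be the indicator that $I_j$ is close to $x$, so that $1=\chi_0\ge\chi_1\ge\dots\ge\chi_L$. Put
$$p_j=E[\chi_j],\qquad\delta_j=p_{j-1}-p_j\quad(1\le j\le L),\qquad\delta_{L+1}=1.$$
We must bound $p_L$. Write $I_j=(a,a']$ and $R_j=(S_{a'}-S_a)^2/\ell_j$. We estimate $E[\chi_jR_j]$ in two ways.

First let $i\le j$. The conditional mean of $R_j-1$, given the path and $I_i$, is an average of $2^{j-i}$ centered, uncorrelated variables of variance at most 2. Hence
$$\left|E[(\chi_{i-1}-\chi_i)(R_j-1)]\right|\le\sqrt{2\cdot2^{i-j}\delta_i}.$$
Since $\chi_j=1-\sum_{i=1}^j(\chi_{i-1}-\chi_i)$ and $E[R_j]=1$, we obtain
$$p_j\le E[\chi_jR_j]+\sqrt2\sum_{i=1}^j2^{-(j-i)/2}\sqrt{\delta_i}. \tag{4}$$

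Next, for $j\le i\le L$, let $J_i$ be the leftmost subinterval of $I_j$ of length $\ell_i$. For $j<i\le L$, let $\mathcal E_i$ be the event that $J_{i-1}$ is close to $x$ and $J_i$ is not. Let $\mathcal E_{L+1}$ be the event that $J_L$ is close to $x$. These events partition $\{\chi_j=1\}$.

Given the path and $I_j$, we have $I_i=J_i$ with probability $2^{j-i}$. Thus $P(\mathcal E_i)\le2^{i-j}\delta_i$, and this is trivially true for $i=L+1$ as well. On $\mathcal E_i$ we have $|S_a-x|\le\sqrt{\ell_{i-1}}+\mathrm{osc}(J_{i-1})$. By Eq. (3),
$$E\left[1_{\mathcal E_i}(S_a-x)^2\right]\le C\ell_{i-1}\sqrt{P(\mathcal E_i)}\le C\ell_j\,2^{-(i-j)/2}\sqrt{\delta_i}.$$
The same argument with rightmost subintervals applies to $S_{a'}-x$. Substituting both estimates in Eq. (4), and using the Cauchy–Schwarz inequality, we find
$$p_j^2\le C\left(\sum_{i=1}^{L+1}2^{-|i-j|/2}\sqrt{\delta_i}\right)^2\le C\sum_{i=1}^{L+1}2^{-|i-j|/2}\delta_i .$$

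Let $u$ be an integer with $1\le u\le L/4$, and sum over $2u<j\le3u$. The indices $u<i\le L$ contribute at most $Cp_u$. The remaining indices contribute at most $C2^{-u/2}$. Therefore
$$u\,p_{3u}^2\le C\left(p_u+2^{-u/2}\right).$$
With $y_u=up_u$, this implies $y_{3u}^2\le C'(y_u+1)$. As $y_1\le1$, induction gives $y_{3u}\le C'+1$ whenever $u\le L/4$ is a power of three. The largest such $u$ satisfies $3u>L/4$, so $p_L\le p_{3u}\le C/L$. ■

## 3.2 Doubling The Number of Moments.

**Lemma 6** *For all $d\ge1$ and all powers of two $N,M,m$,*
$$Q_{2d}(NMm)\le2\,Q_d(m)\,Q_{2d}(N)+9^d/M.$$

**Proof:** Fix $b$. By Lemma 1(a), there is a polynomial $g\ge F_{m,b}>0$ on $\Omega_{mb}$ of degree at most $d$ with $q:=U(g)\le Q_d(m)$. By Lemma 2, $U(g^2)\le9^dq^2$.

Divide a $2d$-wise independent walk of length $NMmb$ into $N$ long blocks. Divide each long block into $M$ medium blocks, and each medium block into $m$ short blocks. For a long block, let $G$ be the average of $g$ over its medium blocks. The polynomial $(G-q)^2$ has degree at most $2d$, so its mean is the same as under $U$ and is at most $9^dq^2/M$. Thus $P(G>2q)\le9^d/M$.

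Fix any level $x$. Within a long block, the fraction of short blocks close to $x$ is at most $G$. It is zero unless the long block is itself close to $x$. Hence $F_{NMm,b}$ is at most $2qF_{N,Mmb}$ plus the fraction of long blocks with $G>2q$. Taking expectations completes the proof. ■

Both the upper and the lower bound rest on the following calculation. If $L\ge4$ and $t=\lceil\psi_{s+1}(L)\rceil$, then $\log t$ is comparable to $\log L$, and so
$$\frac Lt\,\psi_s(t)=L\left(\frac{\log t}t\right)^{1/s}=\Theta\left(L\left(\frac{\log L}L\right)^{1/(s+1)}\right)=\Theta\big(\psi_{s+1}(L)\big). \tag{5}$$

**Proof of Theorem 1:** We show by induction on $s$ that
$$Q_{2^{s+1}}(2^L)\le C\,2^{-c\psi_s(L)}. \tag{6}$$
The case $s=1$ is Lemma 5. Assume Eq. (6) for $s$, and put
$$d=2^{s+1},\qquad t=\lceil\psi_{s+1}(L)\rceil,\qquad T=\lfloor L/(2t)\rfloor.$$
For large $L$ we have $T\ge L/(4t)$ and $2Q_d(2^t)\le2^{-c\psi_s(t)}\le1/2$. Applying Lemma 6 a total of $T$ times with $M=m=2^t$ gives
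$$Q_{2d}(2^L)\le Q_{2d}(2^{2tT})\le2^{-cT\psi_s(t)}+2\cdot9^d\,2^{-t}.$$
By Eq. (5), this proves Eq. (6) for $s+1$. Bounded values of $L$ are absorbed in $C$.

Now choose a power of two $b\in[w^2,2w^2)$, and let $L$ be least with $2^Lb\ge n$. Then $L\ge2$ and $L\ge\frac12\log(n/w^2)$. Extend the walk to length $2^Lb<2n$ by independent steps. The left side of Eq. (2) is at most $2nQ_k(2^L)$. Since $k\ge2^{r+1}$, Eq. (2) follows from Eq. (6). The last assertion follows from Lemma 5 with $w=1$. ■

# 4 Nearly Extremal Distributions.

**Theorem 2** *For $k\ge4$ and $n\ge4$,*
$$Z(n,k)\ge n\,2^{-C\psi_r(\log n)}.$$

By Lemma 1(a), every polynomial of degree $k$ that majorizes the number of zeros therefore has mean at least $n^{1-o(1)}$ under $U$. The number of zeros itself has mean of order $\sqrt n$.

We work from long blocks to short ones. Whenever the walk is at zero at both ends of a block, we resample that block so that it visits zero more often. The resampling preserves the moments up to order $d$. We then cancel the errors of orders $d+1,\dots,2d+1$ by mixing in another law. The main point is that the weight of these corrections grows only polynomially in the number of scales.

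## 4.1 Bridges.

Call a block $(a,a']$ *pinned* if $S_a=S_{a'}=0$. Let $\mathrm{pin}_b(\mu)$ be the expected fraction of the blocks of length $b$ that are pinned under $\mu$.

**Definition 2** *Let $d\le K$ and $D\ge1$. A $(d,q,D)$-bridge on $m$ blocks of length $b$ is a $b$-symmetric law $\nu$ on the zero slice of $\Omega_{mb}$ such that:*

**(a)** *$\nu\equiv_d\sigma_{mb}$ and $\mathrm{pin}_b(\nu)\ge q$;*

**(b)** *$\nu+D\nu'\equiv_K(D+1)\sigma_{mb}$ for some $b$-symmetric law $\nu'$ on the same slice.*

**Lemma 7** **(a)** *Let $T\ge1$ and let $h\ge2$ be even. There is a $(3,1-\epsilon_h,CT^{K/2})$-bridge on two blocks of length $h$, where*
$$\epsilon_h\le\max\left(\frac2{3h},\frac1{4T}\right).$$
*Its block sums are at most $4\sqrt{Th}$ in absolute value.*

**(b)** *Let $d\le K$, and let $\mu$ be a $b$-symmetric, $d$-wise independent law on $\Omega_{Nb}$ with $\mu\preceq_KDU$. Then there is a $(d,\ c\cdot\mathrm{pin}_b(\mu),\ D)$-bridge on $2N$ blocks of length $b$.*

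**Proof:** Given a law $\tau$ on $\Omega_h$, define a law $\bar\tau$ on the zero slice of $\Omega_{2h}$ as follows. Draw the first half from $\tau$, and draw the second half uniformly from the slice with the opposite sum. The map $\tau\mapsto\bar\tau$ is linear and sends $\pi_h$ to $\sigma_{2h}$. By Lemma 3 it preserves each relation $\equiv_j$.

Suppose that $\tau$ is $b$-symmetric and that
$$\tau\equiv_d\pi_h,\qquad\tau\preceq_KD\pi_h. \tag{7}$$
Lemma 1(b) gives a $b$-symmetric law $\tau'$ with $\tau+D\tau'\equiv_K(D+1)\pi_h$. Hence $\bar\tau$ is a $(d,\mathrm{pin}_b(\bar\tau),D)$-bridge. It remains to choose $\tau$.

**(a)** Under $\pi_h$ the sum is symmetric, with second moment $h^2/(2h-1)$. Put
$$z=\min\left(h,\,2\lceil\sqrt{Th}\,\rceil\right),\qquad\epsilon_h=\frac{h^2}{(2h-1)z^2}.$$
Then $z\le4\sqrt{Th}$, and $\epsilon_h$ satisfies the stated bound. Let $\tau$ be the $h$-symmetric law on $\Omega_h$ whose sum is $\pm z$ with probability $\epsilon_h/2$ each, and is zero otherwise. Lemma 3 gives $\tau\equiv_3\pi_h$, and Lemma 4(a),(c) gives $\tau\preceq_KCT^{K/2}\pi_h$. Under $\bar\tau$ both blocks are pinned with probability $1-\epsilon_h$.

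**(b)** Let $h=Nb$. By Lemmas 4(c) and 1(b), $cU+\rho\equiv_K\pi_h$ for some $h$-symmetric measure $\rho$. Since $D\ge1$, the law $\tau=c\mu+\rho$ satisfies Eq. (7). Also, $\mathrm{pin}_b(\bar\tau)\ge c\cdot\mathrm{pin}_b(\mu)/2$. ■

If $h$ runs over $T$ distinct powers of two, each at least 2, then
$$\prod_h(1-\epsilon_h)\ge1-\frac23-\frac14=\frac1{12}. \tag{8}$$

## 4.2 Correcting The Moments.

**Lemma 8** *Let $4d\le K$, and let $\nu$ be a $(d,q,D)$-bridge on $m$ blocks of length $b$. Call the blocks of length $mb$ long. Let $\alpha$ be an $mb$-symmetric law with $\alpha\preceq_{2d+1}\Lambda U$. Obtain $\alpha'$ from $\alpha$ by resampling every pinned long block independently from $\nu$.*

*There is a constant $C_0$ such that, for every $W\ge C_0D\sqrt\Lambda$, some $b$-symmetric law $\kappa$ satisfies*
$$\alpha'+W\kappa\ \equiv_{2d+1}\ \alpha+WU. \tag{9}$$
*Moreover, if $g\ge0$ has degree at most $K$ and depends on a single long block, then*
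$$\alpha'(g)\le\alpha(g)+CD\,U(g),\qquad\kappa(g)\le CU(g). \tag{10}$$

**Proof:** Write $\sigma=\sigma_{mb}$. For $|\theta|\le1/D$, define a law on the zero slice by
$$\nu_\theta=\begin{cases}(1-\theta)\sigma+\theta\nu,&\theta\ge0,\\ (1-D|\theta|)\sigma+D|\theta|\nu',&\theta<0.\end{cases}$$
By Definition 2,
$$\nu_\theta\equiv_K\sigma+\theta(\nu-\sigma),\qquad\nu_\theta\equiv_d\sigma,\qquad\nu_\theta\preceq_K2\sigma. \tag{11}$$

Let $B_i$ be the long blocks and $Y_i$ their sums. Let $M_i$ be the indicator that $B_i$ is pinned, which is a function of $Y$. Let $\lambda$ be the law under which the long blocks are independent with law $\lambda_{mb}$. It is $K$-wise independent, and $a:=\lambda(Y_i=0)\ge1/C_1$.

Let $f$ be a polynomial of degree at most $d$ in the variables $(Y_j)_{j\ne i}$. Then $f^2$ is nonnegative and has degree at most $2d$. By Lemma 2,
$$|\alpha(M_if)|\le\alpha(f^2)^{1/2}\le\sqrt\Lambda\,U(f^2)^{1/2}\le3^d\sqrt\Lambda\,\lambda(|f|).$$
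Lemma 1(c) now gives a function $\phi_i$ of $(Y_j)_{j\ne i}$ with $|\phi_i|\le3^d\sqrt\Lambda$ and
$$\lambda(\phi_if)=\alpha(M_if)\quad\text{for all such }f. \tag{12}$$
Put $C_0=3^dC_1$ and $\theta_i=-\phi_i/(aW)$, so that $|\theta_i|\le1/D$. To sample from $\kappa$, first sample from $\lambda$. Then, given $Y$, resample each long block with $Y_i=0$ independently from $\nu_{\theta_i}$. This does not change $Y$.

We verify Eq. (9) on a monomial $x_A$ with $|A|\le2d+1$. Put $A_i=A\cap B_i$. Under each of $\alpha,\alpha',\lambda,\kappa$, the long blocks are conditionally independent given $Y$. There are two cases.

**(a)** Suppose $|A_i|\le d$ for all $i$. By Definition 2 and Eq. (11), resampling changes none of the conditional means of the $x_{A_i}$. Thus $\alpha'(x_A)=\alpha(x_A)$ and $\kappa(x_A)=\lambda(x_A)=U(x_A)$.

**(b)** Suppose $|A_i|\ge d+1$ for some $i$. Then $\sum_{j\ne i}|A_j|\le d$. Under all four laws, the other blocks contribute the conditional mean
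$$f=\prod_{j\ne i}P_{mb,|A_j|}(Y_j),$$
which has degree at most $d$. Put $\Delta=\nu(x_{A_i})-\sigma(x_{A_i})$. Then
$$\alpha'(x_A)-\alpha(x_A)=\Delta\,\alpha(M_if).$$
Under $\lambda$, the sum $Y_i$ is independent of $\theta_if$. Eqs. (11) and (12) therefore give
$$\kappa(x_A)-U(x_A)=\Delta\,\lambda\left(1_{Y_i=0}\,\theta_if\right)=\Delta\,a\,\lambda(\theta_if)=-\Delta\,\alpha(M_if)/W.$$

This proves Eq. (9). Finally, $\alpha'(g)\le\alpha(g)+\nu(g)\le\alpha(g)+(D+1)\sigma(g)$, and $\kappa(g)\le\lambda(g)+2\sigma(g)$. Eq. (10) follows from Lemma 4(b). ■

**Proposition 1** *Let $4d\le K$ and $T\ge1$, and let $b$ be even. Suppose that for each $t=1,\dots,T$ there is a $(d,q_t,D)$-bridge on $m$ blocks of length $m^{T-t}b$. Then there is a $b$-symmetric, $(2d+1)$-wise independent law $\mu$ on $m^T$ blocks of length $b$ with*
$$\mathrm{pin}_b(\mu)\ge\frac{c\,q_1\cdots q_T}{D^2T^2},\qquad\mu(Y_i^K)\le Cb^{K/2}\ \text{ for all }i.$$

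**Proof:** Let $n=m^Tb$, and put
$$W=\max(C_1,2C_0^2)\,D^2T,\qquad\Lambda=C_1+TW.$$
Then $\Lambda\le2TW$, and so $W\ge C_0D\sqrt\Lambda$.

Start from $\alpha_0=\sigma_n$, and obtain $\alpha_t$ from $\alpha_{t-1}$ by resampling with the $t$th bridge. The law $\alpha_t$ is $m^{T-t}b$-symmetric, and $\mathrm{pin}_b(\alpha_T)\ge q_1\cdots q_T$. We claim that there are $b$-symmetric laws $\kappa_t$ with
$$\alpha_t+\rho_n+W(\kappa_1+\dots+\kappa_t)\ \equiv_{2d+1}\ (C_1+tW)\,U. \tag{13}$$
For $t=0$ this is Lemma 4(b). If Eq. (13) holds for $t-1$, then $\alpha_{t-1}\preceq_{2d+1}\Lambda U$, and Lemma 8 supplies $\kappa_t$.

Let $\mu$ be the left side of Eq. (13) for $t=T$, divided by $\Lambda$. It is $(2d+1)$-wise independent, and $\mathrm{pin}_b(\mu)\ge q_1\cdots q_T/\Lambda$.

For $g=Y_i^K$, Eq. (10) gives $\alpha_T(g)\le CDT\,U(g)$ and $\kappa_t(g)\le CU(g)$. Also $\rho_n(g)\le C_1U(g)$. Since $\Lambda\ge TW\ge DT$, we conclude that $\mu(g)\le CU(g)\le Cb^{K/2}$. ■

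**Proof of Theorem 2:** Take $K=2^{r+3}$, and put $k_s=2^{s+2}-1$. Then $k_1=7$, $k_{s+1}=2k_s+1$ and $k\le k_r$. We prove the following for $s=1,\dots,r$.

*For every integer $L\ge2$ and every power of two $b\ge2$, there is a $b$-symmetric, $k_s$-wise independent law $\mu$ on $2^L$ blocks of length $b$ with*
$$\mathrm{pin}_b(\mu)\ge2^{-C\psi_s(L)},\qquad\mu(Y_i^K)\le Cb^{K/2}. \tag{14}$$

For $s=1$, apply Proposition 1 with $d=3$, $m=2$ and $T=L$ to the bridges of Lemma 7(a). By Eq. (8), $\mathrm{pin}_b(\mu)\ge cL^{-K-2}$. This suffices, because $\psi_1(L)=\log L$.

Assume the statement for some $s<r$. For $L=2,3$, independent blocks with law $\lambda_b$ satisfy it for $s+1$. For $L\ge4$, put $t=\lceil\psi_{s+1}(L)\rceil$, so that $3\le t\le L$.

Apply the induction hypothesis with $2^{t-1}$ blocks, followed by Lemmas 4(a) and 7(b). For every block length that is a power of two and at least 2, we obtain a $(k_s,q,D)$-bridge on $2^t$ blocks with
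$$q=2^{-C\psi_s(t)},\qquad D=C2^{Kt/2}.$$
Since $4k_s\le K$, Proposition 1 applies with $m=2^t$ and $T=\lfloor L/t\rfloor$. It yields a $k_{s+1}$-wise independent law on $2^{tT}$ blocks. We extend this law to $2^L$ blocks by independent signs. The moment bound is preserved, and the pinned fraction falls by a factor of at most $2^t$. By Eq. (5),
$$\log\frac1{\mathrm{pin}_b(\mu)}\le C\left(T\psi_s(t)+t+\log T\right)\le C\psi_{s+1}(L).$$
This completes the induction.

For $n\ge8$, use Eq. (14) with $s=r$, $b=2$ and $2^{L+1}\le n<2^{L+2}$, and extend the walk by independent signs. Every pinned block ends at a zero, so $Z(n,k)\ge2^{L-C\psi_r(L)}$. The cases $4\le n<8$ are absorbed in $C$. ■

## 4.3 The Exact Order for Four and Five Moments.

With four moments, a single law can correct all the scales at once.

**Theorem 3** *$Z(n,4)\ge Z(n,5)\ge cn/\log n$ for $n\ge2$. Hence both quantities have order $n/\log n$.*

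**Proof:** Take $K=4$. It suffices to treat $n=2^Tb_0$ with $T\ge1$, where $b_0$ is a large constant power of two.

For a dyadic block $B$ longer than $b_0$, let $Y_B$ be its sum. Let $V_B$ be the sum of its first half minus the sum of its second half, divided by $\sqrt{|B|}$. Let $\gamma_{B,y}$ be the law of $V_B$ under $U$ given $Y_B=y$.

We can generate a path by drawing $S_n$, then drawing the $V_B$ from $\gamma_{B,Y_B}$ level by level, and finally arranging the signs uniformly within the blocks of length $b_0$. The draws within a level are conditionally independent. The result has law $\sigma_n$ if $S_n=0$, and law $U$ if $S_n$ is distributed as under $U$.

Suppose that each $\gamma_{B,y}$ is replaced by a law $\gamma'_{B,y}$ on the same set of values, with the same first three moments. Put
$$e_B=E\left[\gamma'_{B,Y_B}(v^4)-\gamma_{B,Y_B}(v^4)\right],$$
where the expectation refers to the modified process. We claim that for $|A|\le4$,
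$$\text{the mean of }x_A\text{ changes by }\sum_Bc_{A,B}\,e_B, \tag{15}$$
where $c_{A,B}$ depends only on $A$ and $B$.

To see this, make the replacements one level at a time, starting with the longest block. The blocks of the current level are conditionally independent given their sums. By Lemma 3, $E[x_{A\cap B}\mid Y_B,V_B]$ is a polynomial of total degree at most $|A\cap B|$. So nothing changes unless $|A|=4$ and $A$ lies in one block $B$ of that level. In that case the change is $e_B$ times the coefficient of $V_B^4$, and this coefficient does not depend on $Y_B$. This proves Eq. (15).

Let $\alpha$ be the law obtained by taking $S_n=0$ and splitting every block with $Y_B=0$ according to the bridge of Lemma 7(a). By Eq. (8), $\mathrm{pin}_{b_0}(\alpha)\ge1/12$. Under that bridge, $V_B^2\le32T$ and $E[V_B^2]\le2$. Also $\gamma_{B,0}(v^4)\le3C_1$, by Lemma 4(b). The errors of $\alpha$ therefore satisfy $|e_B^\alpha|\le CT$.

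We now construct the correction. Suppose $|y|\le2\sqrt{|B|}$ and $|B|\to\infty$. Then $\gamma_{B,y}$ converges to the standard normal law, by the central limit theorem for the hypergeometric distribution. Consequently, for suitable constants $b_0$ and $C_2$, the following holds whenever $|B|>b_0$ and $|y|\le2\sqrt{|B|}$: every polynomial $f$ of degree at most 4 has coefficients bounded by $C_2\gamma_{B,y}(|f|)$. Otherwise, a limit of normalized counterexamples would be a nonzero polynomial that vanishes almost everywhere.

For such $B$ and $y$, Lemma 1(c) gives a function $\phi_{B,y}$, bounded by $C_2$, with
$$\gamma_{B,y}(\phi_{B,y}v^j)=0\quad(0\le j\le3),\qquad\gamma_{B,y}(\phi_{B,y}v^4)=1.$$
Let $\kappa$ be the law obtained by drawing $S_n$ as under $U$ and using
$$\gamma'_{B,y}=(1+\theta_B\phi_{B,y})\,\gamma_{B,y}\quad\text{when }|y|\le2\sqrt{|B|},$$
with constants $|\theta_B|\le1/C_2$. For other $y$ we keep $\gamma_{B,y}$. Then
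$$e_B^\kappa=\theta_B\,\kappa\left(|Y_B|\le2\sqrt{|B|}\right).$$
Second moments are unchanged, so the probability on the right is at least $3/4$. It depends only on the parameters of longer blocks. With $W=CT$ for a large enough $C$, we can thus choose the $\theta_B$ successively so that $e_B^\kappa=-e_B^\alpha/W$ for every $B$.

Eq. (15) now gives $\alpha+W\kappa\equiv_4\sigma_n+WU$. Hence
$$\mu=\frac{\alpha+W\kappa+\rho_n}{C_1+W}$$
is 4-wise independent, and its expected number of zeros is at least $cn/T$. Multiplying the whole path by an independent fair sign preserves the zeros and makes all odd moments vanish. The resulting walk is 5-wise independent. ■

# 5 Applications.

## 5.1 Infinite Walks with Many Zeros.

**Theorem 4** *Let $k\ge4$.*

**(a)** *There is an infinite $k$-wise independent walk with $P(S_n=0)\ge2^{-C\psi_r(\log n)}$ for every even $n\ge4$.*

**(b)** *There is an infinite $k$-wise independent walk that almost surely has at least $n\,2^{-C\psi_r(\log n)}$ zeros up to time $n$, for all sufficiently large $n$.*

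By Theorem 1, the order of the exponent is optimal in both statements.

**Proof:** As in [2], we concatenate pieces. Suppose that the length of each piece is determined before the piece is drawn, and that each piece is $k$-wise independent given the past. Then the whole sequence is $k$-wise independent. Indeed, for $1\le|A|\le k$, condition on everything that precedes the piece containing $\max A$. The conditional mean of $x_A$ is zero.

For $j\ge2$, Theorem 2 gives a $k$-wise independent law $\mu_j$ of length $2^j$ with at least $\eta_j2^j$ zeros on average, where $\eta_j=2^{-C\psi_r(j)}$.

**(a)** Choose $t$ uniformly from $\{0,2,\dots,2^{j+1}-2\}$. Take $t$ steps from $\lambda_t$, with $K\ge k$. Then take $2^j$ steps from $\mu_j$, and continue with independent signs.

Let $n\in[2^j,2^{j+1})$ be even. For every even $i$ with $2\le i\le2^j$, we have $t=n-i$ with probability $2^{-j}$. Hence
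$$P(S_n=0)\ge\frac{2^{-j}}{C_1}\sum_{i=1}^{2^j}\mu_j(S_i=0)\ge\frac{\eta_j}{C_1}.$$
Now choose $j$ at random, with probability proportional to $j^{-2}$. Since $\log j\le\psi_r(j)$, the claim follows.

**(b)** A *$j$-cycle* starts at zero, runs a fresh sample of $\mu_j$, and then takes independent steps until the walk is at zero. For $j=2,3,\dots$ in turn, run $N_j=\lceil2j/\eta_j\rceil$ such cycles.

A $j$-cycle has at least $\eta_j2^{j-1}$ zeros with probability at least $\eta_j/2$. The cycles are independent, so the probability that no $j$-cycle has this many zeros is at most $e^{-j}$.

By the reflection principle, a simple random walk started at $y$ avoids zero for $t$ steps with probability at most $C|y|/\sqrt t$. The endpoint of $\mu_j$ has mean absolute value at most $2^{j/2}$. So the probability that some $j$-cycle needs more than $2^jj^4N_j^2$ steps to return is at most $C/j^2$.

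By the Borel–Cantelli lemma, almost surely only finitely many of these bad events occur. Hence, for all large $j$, the $j$-cycles are complete by time $t_j=2^{j+C'\psi_r(j)}$, and they contain at least $\eta_j2^{j-1}$ zeros. For $t_j\le n<t_{j+1}$, this number is at least $n\,2^{-C''\psi_r(\log n)}$. ■

## 5.2 Limit Laws and Extremal Distributions.

We return to the use of extremal distributions in the central limit problem. In the 3-wise independent example of Section 1, $S_n/\sqrt n$ converges to a law with an atom of mass $1/2$. A fourth moment rules this out.

**Theorem 5** *Let $k\ge4$. Suppose that, for an infinite $k$-wise independent walk, the full sequence $S_n/\sqrt n$ converges in distribution to $\zeta$. Then for $0<\epsilon\le1/2$,*
$$\sup_{z\in R}P(|\zeta-z|<\epsilon)\le C\,2^{-c\psi_r(\log(1/\epsilon))}.$$
*In particular, $\zeta$ has no atoms.*

**Proof:** We may assume that $\epsilon$ is small. By Fatou's lemma, $E[\zeta^2]\le1$. If $|z|>\epsilon^{-1/4}$, Chebyshev's inequality bounds the probability by $4\sqrt\epsilon$. This suffices, because $\psi_r(L)\le L$.

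Let $|z|\le\epsilon^{-1/4}$. Put $n'=\lfloor\epsilon n\rfloor$ and $w=3\epsilon^{3/4}\sqrt n$. For $n<i\le n+n'$, the inequality $|S_i/\sqrt i-z|<\epsilon$ implies $|S_i-z\sqrt n|\le w$. Apply Theorem 1 to the walk $(S_{n+i}-S_n)_{i\le n'}$, at the level $z\sqrt n-S_n$. For large $n$ this gives
$$\frac1{n'}\sum_{i=n+1}^{n+n'}P\left(|S_i/\sqrt i-z|<\epsilon\right)\le C\,2^{-c\psi_r(\log(n'/w^2))}.$$
As $n\to\infty$, we have $n'/w^2\to\epsilon^{-1/2}/9$. The lower limit of the left side is at least $P(|\zeta-z|<\epsilon)$, and the theorem follows. ■

# 6 Concluding Remarks.

For fair signs and fixed $k\ge4$, the tight bounds on $P(S_i=0)$ cannot be attained simultaneously. We determined the logarithm of the resulting gain up to a constant factor, and its order increases only when $k$ reaches a power of two. The doubling appears on both sides of the duality. In Lemma 6, $2d$ moments control the variance of a dual polynomial of degree $d$. In Lemma 8, a bridge that is correct to order $d$ can be made correct to order $2d+1$ by mixing.

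We have not determined the constant in the exponent for any $k\ge6$. In particular, the power of $\log n$ for $k=6,7$ is open. It also remains open how quickly $k$ must grow with $n$ before $Z(n,k)$ has the order $\sqrt n$ of the independent walk.
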